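# Optimal Miss Exponents of Replay Attack Detection Based on Output Filters for Linear Gaussian Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A replay attack can be exposed without keys or loss of control performance by filtering the measurements at the sensor and undoing the filter at the receiver. Zhao, Shi, Ding, Li, and Fu proposed a marginally stable filter for this purpose. This paper determines how far the idea can be taken. We consider a stationary linear Gaussian loop with a stable controller and a nonsingular output spectrum. The attacker replays an unaltered record that is independent of the live data, and the false alarm rate is fixed. We optimize over all detectors and all square, stable, stably invertible linear time-invariant filters of order at most $n$ and condition number at most $\kappa$, measured relative to the output spectrum. The least miss probability is $\exp\{-nc+O(\sqrt n+\min\{n,\ln\kappa\})\}$, where $c=\ln\cosh(\frac12\ln\kappa)$ for one output and $c=\ln\cosh(\ln\kappa)$ for two or more. Echo filters with finite-window residual tests attain this law. The single-output converse rests on a sharp inequality for the past–future information of a rational spectrum, whose equality cases are all identified. The optimal exponent per sample of detection delay is also obtained.

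## I. INTRODUCTION

In a replay attack, recorded data are sent to the monitoring side of a control system while the plant is manipulated. The attack needs no model, and in steady state the recorded data have the statistics that the monitor expects.

Most defenses add something that differs between recording and replay. Physical watermarking perturbs the control input [2]. It has been combined with sequential tests [3], random feedback delays [4], and nonlinear plants [5], and it costs control performance. Multiplicative watermarking avoids this cost by pairing a sensor filter with its inverse, but it switches the two in synchrony [6]. Such filters have been optimized against covert attacks [7], and time-varying pre- and post-filters are treated in [8].

Zhao, Shi, Ding, Li, and Fu [1] took a different route. They detect the discontinuity at the onset of the replay with a parity space residual, even when the input is replayed too. To enlarge the discontinuity, they insert a fixed, marginally stable filter at the sensor. Its gain is unbounded, so they suggest moving its poles slightly inward to limit realization error. Three questions remain:

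1. How well can any filter of given order and conditioning perform, when combined with any detector?
2. Does reliable detection require an ill-conditioned filter?
3. Is the filter recommended in [1] the best one of its order?

We answer these questions for square, stable, stably invertible linear time-invariant filters. We assume a stationary Gaussian loop, a stable controller, a nonsingular output spectrum, and an independent, unaltered replay. Let $p$ be the number of outputs, and define

$$
c_1(\kappa)=\ln\frac{\kappa+1}{2\sqrt\kappa},\qquad c_p(\kappa)=\ln\frac{\kappa^2+1}{2\kappa}\quad(p\ge2).\tag{1}
$$

At condition number $\kappa$, the optimal miss exponent per filter state is exactly $c_p(\kappa)$ (Theorem 3). Thus every $\kappa>1$ permits a miss probability that is exponentially small in the order $n$. For fixed $n$ and growing $\kappa$, the optimal miss probability has order $\kappa^{-n/2}$ for one output and $\kappa^{-n}$ for several. For one output, the filter of [1] is optimal among first-order filters up to a constant factor. For several outputs, its miss probability is at least of order $\kappa^{-p/2}$, while an echo filter of the same order and conditioning achieves $O(\kappa^{-p})$. Theorem 4 gives the exact exponent when the delay is limited instead of the order. We know of no earlier converse that covers all such filters and all detectors.

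Several ingredients are classical. Past–future canonical correlations are studied in [9], and the law of the Gaussian information density is due to Pinsker [10], [11]. The cepstral norm of a transfer function was identified with an area in [12]. Our sharp bound on this area (Theorem 2) pulls a harmonic function back by a rational map, a device akin to Gonchar's estimate for Zolotarev's problem [13]. Echoes are well known in audio watermarking [14].

Section II states the model. Section III proves the performance limits, and Section IV gives matching designs. Section V works out an example from [1], and Section VI concludes.

**Notation.** The variable $z$ is the unit *delay*. The open unit disc is $\mathbb D$, and its boundary is $\mathbb T$. The set $\mathcal G$ consists of the square real rational matrices $\Phi$ such that neither $\Phi$ nor $\Phi^{-1}$ has a pole in $\overline{\mathbb D}$. Order means McMillan degree, and $\operatorname{cond}\Phi=\|\Phi\|_\infty\|\Phi^{-1}\|_\infty$. We write $\iota(\rho)=-\frac12\ln(1-\rho^2)$, so that $\iota(\tanh x)=\ln\cosh x$. Throughout, $\kappa>1$ and $L=\ln\kappa$. Hence $c_1=\ln\cosh(L/2)$, and $c_p=\ln\cosh L$ for $p\ge2$.

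## II. PRELIMINARIES

### A. System Configuration

The plant is

$$
x(k+1)=Ax(k)+B_uu(k)+B_ww(k),\qquad y(k)=Cx(k)+v(k),
$$

with $y(k)\in\mathbb R^p$ and zero-mean white Gaussian noises $w$ and $v$.

**Assumption 1.** *The controller is linear, time-invariant, and stable. The closed loop is stable and in steady state. The spectral density of $y$ is positive definite on $\mathbb T$.*

By spectral factorization, $y=Ge$ with $G\in\mathcal G$ and standard white Gaussian noise $e$. Let $\nu$ be the order of $G$, and put $g=\ln\operatorname{cond}G$ and $\sigma=\|G\|_\infty$. Then

$$
\sigma^2e^{-2g}I\preceq GG^*\preceq\sigma^2I\quad\text{on }\mathbb T.\tag{2}
$$

### B. Output Filter Description

The sensor transmits $\zeta=Fy$ for some $F\in\mathcal G$, and the receiver applies $F^{-1}$. The attack-free loop is therefore unchanged. The condition number of the filter is

$$
\kappa(F)=\operatorname{cond}(G^{-1}FG).
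$$

It bounds the amplification of relative transmission errors by the decoder, when signals are measured in the whitened norm $\|G^{-1}\cdot\|_2$. It does not depend on the units of the sensors. For $p=1$ it equals $\operatorname{cond}F$, the ratio of the largest gain to the smallest. In general,

$$
|\ln\kappa(F)-\ln\operatorname{cond}F|\le2g.\tag{3}
$$

### C. Replay Attack Description

Let $\zeta_r$ and $u_r$ be the signals received by the detector. Without attack they equal $\zeta$ and $u$.

**Assumption 2.** *Under attack, $\zeta_r(k)=\zeta'(k)$ for $k\ge0$, where $(\zeta',u')$ is an independent copy of the attack-free process. In an output replay, $u_r$ is the controller's response to the received data. In an input and output replay, $u_r(k)=u'(k)$ for $k\ge0$.*

This is the usual virtual-system model of an old record [2], [4]. In [1], the recorded and live data are likewise treated as uncorrelated.

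### D. Problem Formulation

Fix $\gamma\in(0,\frac12]$, and put $t=\ln(1/\gamma)$. A detector with delay $d$ is any decision, possibly randomized, based on $\{\zeta_r(k),u_r(k):k<d\}$. Its false alarm probability must be at most $\gamma$. Its miss probability is the larger of those under the two attacks. Let $\beta(F,d)$ be the least miss probability of such a detector. We study

$$
\beta_{\rm ord}(n,\kappa)=\inf_{\substack{\operatorname{order}F\le n\\ \kappa(F)\le\kappa}}\ \inf_{d\ge1}\beta(F,d),
\qquad
\beta_{\rm del}(d,\kappa)=\inf_{\kappa(F)\le\kappa}\beta(F,d).
$$

**Remark 1.** *As in [1], the attacker does not re-encode the record. An attacker who decodes it and refilters it from the live filter state removes the benefit of any known $F$. Keys, time stamps, and searches of an archive for duplicates lie outside the model.*

## III. PERFORMANCE LIMITS OF OUTPUT FILTER BASED REPLAY ATTACK DETECTION

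We first express the miss probability through an information quantity. We then bound this quantity over all filters.

### A. Quantification of the Replay Attack Effect

Both without attack and under output replay, $u_r$ is the same causal function of $\zeta_r$, because the controller and $F^{-1}$ are stable. Hence $u_r$ gives no help against output replay. Conversely, a detector that ignores $u_r$ performs equally under the two attacks. It follows that $\beta(F,d)$ is the least miss probability for testing the joint law of

$$
\{\zeta(k):k<0\}\quad\text{and}\quad\{\zeta(k):0\le k<d\}
$$

against the product of their marginal laws.

For $\Phi\in\mathcal G$, let $\xi=\Phi e$. The closed linear span $\mathcal H^-$ of the entries of $\{\xi(k):k<0\}$ equals that of $\{e(k):k<0\}$, so it does not depend on $\Phi$. Let $\mathcal H_d^+(\Phi)$ be the span of the entries of $\xi(0),\dots,\xi(d-1)$. The canonical correlations $\rho_1(\Phi)\ge\rho_2(\Phi)\ge\cdots$ are the singular values of the orthogonal projection from $\mathcal H_d^+(\Phi)$ to $\mathcal H^-$, padded with zeros. Their dependence on $d$ is suppressed. Define

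$$
\mathcal I_d(\Phi)=\sum_j\iota(\rho_j(\Phi)),\qquad \mathcal I(\Phi)=\lim_{d\to\infty}\mathcal I_d(\Phi).
$$

The quantity $\mathcal I_d$ is the mutual information between the past and the next $d$ samples, and it is nondecreasing in $d$. Given the past, these samples depend on $e(0),\dots,e(d-1)$ through a block triangular matrix with diagonal blocks $\Phi(0)$. The mean value property of $\ln|\det\Phi|$ therefore gives

$$
2\mathcal I_d(\Phi)=\ln\det\operatorname{cov}\{\xi(0),\dots,\xi(d-1)\}-\frac d{2\pi}\int_{\mathbb T}\ln\det(\Phi\Phi^*)\,|dz|.\tag{4}
$$

**Proposition 1 (miss probability and information).** *Consider two jointly Gaussian families, one of them finite, with canonical correlations $\rho_j<1$. Put $\mathcal I=\sum\iota(\rho_j)$ and $V=\sum\rho_j^2$. In testing their joint law against the product law at false alarm level $\gamma$, the least miss probability $\beta$ satisfies*

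$$
\mathcal I-\sqrt{2Vt}-t\ \le\ \ln\frac1\beta\ \le\ \mathcal I+2\sqrt V+\ln4.\tag{5}
$$

This is a standard Neyman–Pearson estimate. Its proof is in the Appendix.

**Proposition 2 (effects of order and conditioning).** *Let $\Phi,\Psi\in\mathcal G$, where $\Psi$ has order at most $m$. For all $d,j\ge1$,*

$$
\rho_{j+m}(\Psi\Phi)\le\rho_j(\Phi),\tag{6}
$$

$$
\rho_1(\Phi)\le\tanh(\ln\operatorname{cond}\Phi).\tag{7}
$$

*Proof.* Stack the samples $0,\dots,d-1$ of $\xi=\Phi e$ and of $\Psi\xi$ into vectors $X$ and $Y$. The parity relation of $\Psi$ reads $Y=H_0x_\Psi(0)+HX$, where the state $x_\Psi$ has at most $m$ entries. The row vectors that annihilate $H_0$ define a subspace of $\mathcal H_d^+(\Psi\Phi)$ of codimension at most $m$. This subspace is contained in $\mathcal H_d^+(\Phi)$. The min–max principle for singular values gives (6).

Inequality (7) is Wielandt's inequality, and we recall the argument. Scale $\Phi$ so that $I\preceq\Phi\Phi^*\preceq K^2I$, where $K=\operatorname{cond}\Phi$. A finite linear combination of entries of $\xi$ with coefficient sequence $\alpha$ has variance between $\|\alpha\|^2$ and $K^2\|\alpha\|^2$. Take past and future combinations with unit variances and correlation $\rho$. Their coefficient sequences $\alpha,\alpha'$ have disjoint supports, so $\|\alpha+\alpha'\|=\|\alpha-\alpha'\|$. Hence $2+2\rho\le K^2(2-2\rho)$, which gives (7). ∎

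Taking $\Phi=I$ in (6) shows that a filter of order $m$ has at most $m$ nonzero canonical correlations. Together with (7), this gives $\mathcal I(G)\le\nu g$. If $F$ has order at most $n$, then $V\le n+\nu$ for $FG$, and (5) gives

$$
\ln\frac1{\beta(F,d)}\le\mathcal I(FG)+2\sqrt{n+\nu}+\ln4\qquad\text{for all }d.\tag{8}
$$

### B. Performance Limit with Multiple Outputs

**Theorem 1.** *If $F\in\mathcal G$ has order at most $n$ and $\kappa(F)\le\kappa$, then*

$$
\mathcal I(FG)\le n\ln\cosh L+2\nu g.
$$

*Proof.* Write $FG=G\tilde F$, where $\tilde F=G^{-1}FG$. Proposition 2 gives, for all $j\ge1$,

$$
\rho_j(FG)\le\tanh(L+g),\qquad \rho_{j+\nu}(FG)\le\rho_j(\tilde F)\le\tanh L,\tag{9}
$$

and also $\rho_{j+n}(FG)\le\rho_j(G)$. Since $\ln\cosh(L+g)\le\ln\cosh L+g$, the first $n$ correlations contribute at most $n\ln\cosh L+\nu g$. The others contribute at most $\mathcal I(G)\le\nu g$. ∎

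### C. Performance Limit with a Single Output

Theorem 1 bounds each canonical correlation separately. For one output this loses a factor of about four in the exponent when $\kappa$ is near $1$, and about two when $\kappa$ is large. The sharp bound treats all correlations together.

We use the strong Szegő theorem [15, Ch. 6]. Let $W$ be smooth and positive on $\mathbb T$, let $T_d(W)$ be its $d\times d$ Toeplitz matrix, and let $\lambda_k$ be the Fourier coefficients of $\ln W$. Then

$$
\ln\det T_d(W)-d\lambda_0\to\sum_{k\ge1}k|\lambda_k|^2.
$$

Let $f\in\mathcal G$ be scalar, with $\ln(f/f(0))=\sum_{k\ge1}f_kz^k$. By (4) and integration in polar coordinates,

$$
\mathcal I(f)=\frac12\sum_{k\ge1}kf_k^2=\mathcal D(\ln|f|;\mathbb D),
\qquad
\mathcal D(\varphi;\Omega):=\frac1{2\pi}\int_\Omega|\nabla\varphi|^2\,dA.\tag{10}
$$

The second equality is the area formula of [12].

**Theorem 2.** *Let $f\in\mathcal G$ be scalar, of order at most $n$, with $n\ge1$ and $\operatorname{cond}f\le\kappa$. Then*

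$$
\mathcal I(f)\le n\ln\frac{\kappa+1}{2\sqrt\kappa}.\tag{11}
$$

*Equality holds if and only if $f$ is a constant multiple of $1+\tau B$, where $\tau=(\kappa-1)/(\kappa+1)$ and $B$ is a Blaschke product, that is, a stable all-pass function, of degree $n$.*

*Proof.* Assume that $f$ is nonconstant, and scale it so that $1-\tau\le|f|\le1+\tau$ on $\mathbb T$. Put

$$
W(z)=f(z)f(1/z),\qquad J=[(1-\tau)^2,(1+\tau)^2].
$$

The rational function $W$ has degree at most $2n$ and satisfies $W(1/z)=W(z)$. On $\mathbb T$ it equals $|f|^2$, so $W(\mathbb T)\subset J$. It is nonconstant, because a zero-free analytic function of constant modulus on $\mathbb T$ is constant.

*Step 1: a function on the sphere.* The Joukowski map

$$
\psi(w)=(1+\tau w)(1+\tau/w)
$$

sends $\mathbb D$ conformally onto $\hat{\mathbb C}\setminus J$. It sends $\mathbb T$ onto $J$, identifying only $w$ with $\bar w$. Thus

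$$
h(\psi(w))=\ln|1+\tau w|,\qquad |w|\le1,
$$

defines a continuous function $h$ on $\hat{\mathbb C}$. This function is harmonic off $J$, and $h(s)=\frac12\ln s$ on $J$. Conformal invariance of the Dirichlet integral and (10) give

$$
\mathcal D(h;\hat{\mathbb C})=\frac12\sum_{k\ge1}\frac{\tau^{2k}}k=\iota(\tau)=c_1(\kappa).
$$

*Step 2: its pullback.* Let $H=h\circ W$. Almost every point has $\deg W$ preimages under $W$. Hence

$$
\mathcal D(H;\hat{\mathbb C})=c_1\deg W\le2nc_1.
$$

Since $H(1/z)=H(z)$, the disc carries exactly half of this integral. Therefore $\mathcal D(H;\mathbb D)\le nc_1$.

*Step 3: comparison.* The function $H$ is continuous, and it is smooth off $W^{-1}(J)$. This set lies in a real algebraic curve, so almost every horizontal or vertical line meets it in finitely many points. The gradient of $H$ is square integrable. Hence $H$ is absolutely continuous on almost all such lines and belongs to the Sobolev space $W^{1,2}(\mathbb D)$.

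On $\mathbb T$ we have $H=\ln|f|$, and $\ln|f|$ is harmonic in $\mathbb D$. By Dirichlet's principle, the harmonic function uniquely minimizes the energy for these boundary values. Thus

$$
\mathcal I(f)=\mathcal D(\ln|f|;\mathbb D)\le\mathcal D(H;\mathbb D)\le nc_1,
$$

which is (11).

*Step 4: equality.* Equality forces $\deg W=2n$ and $H=\ln|f|$ throughout $\mathbb D$. In particular, $H$ is smooth there.

The function $h$ is symmetric about the real axis. If it is differentiable at an interior point $\psi(e^{i\theta})$ of $J$, its normal derivative there must vanish. Its one-sided normal derivative is a nonzero multiple of

$$
\operatorname{Re}\frac{\tau e^{i\theta}}{1+\tau e^{i\theta}}=\frac{\tau(\tau+\cos\theta)}{|1+\tau e^{i\theta}|^2}.
$$

So $h$ is differentiable at no more than one interior point of $J$.

Suppose that the open set $W(\mathbb D)$ meets $J$. It then contains a subinterval of $J$, and hence a noncritical value of $W$ at which $h$ is not differentiable. This contradicts the smoothness of $H$. Consequently, $B=\psi^{-1}\circ W$ is a holomorphic self-map of $\mathbb D$. It satisfies $|B|\to1$ at $\mathbb T$, so it is a finite Blaschke product. The identity $W=\psi\circ B$ gives $\deg B=n$. Finally, $|f|=|1+\tau B|$ in $\mathbb D$, so the two functions differ by a constant factor.

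Conversely, $1+\tau B$ has order $n$ and condition number $\kappa$. Since $B$ covers $\mathbb D$ exactly $n$ times, (10) gives $\mathcal I(1+\tau B)=nc_1$. ∎

**Corollary 1.** *Let $p=1$. If $F\in\mathcal G$ has order at most $n$ and $\kappa(F)\le\kappa$, then*

$$
\mathcal I(FG)\le nc_1(\kappa)+\mathcal I(G)+\min\{\nu L,\,ng\}.
$$

*Proof.* Let $f_k$ and $g_k$ be the Taylor coefficients of $\ln(F/F(0))$ and $\ln(G/G(0))$. By (10),

$$
\mathcal I(FG)=\mathcal I(F)+\mathcal I(G)+\sum_{k\ge1}kf_kg_k.
$$

Write $G=G(0)\prod_{i=1}^\nu(1-b_iz)/(1-a_iz)$ with $a_i,b_i\in\mathbb D$. Then $kg_k=\sum_i(a_i^k-b_i^k)$. The cross term is real, so

$$
\sum_{k\ge1}kf_kg_k=\sum_{i=1}^\nu\ln\frac{|F(a_i)|}{|F(b_i)|}\le\nu L,
$$

by the maximum principle for $F$ and $1/F$. Exchanging $F$ and $G$ bounds the same sum by $ng$. Theorem 2 bounds $\mathcal I(F)$. ∎

### D. Performance of the Nearly Marginally Stable Filter

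The filter recommended in [1] is $\zeta(k)=A_\zeta\zeta(k-1)+y(k)$ with $A_\zeta$ orthogonal, or slightly contracted for implementation. Accordingly, let

$$
F_a=(I-aOz)^{-1},\qquad O^TO=I,\quad 0<a<1.
$$

This filter has order $p$, and $\operatorname{cond}F_a=\kappa_a:=(1+a)/(1-a)$.

**Proposition 3.** *Under Assumptions 1 and 2, there is $C_0>0$, depending only on $p,\nu,g$, such that $\beta(F_a,d)\ge C_0\kappa_a^{-p/2}$ for all $a$, $O$, and $d$.*

*Proof.* The process $F_ae$ is Markov with covariance $(1-a^2)^{-1}I$, so $\rho_1(F_a)=a$. In general,

$$
1-\rho_1^2=\inf\frac{\operatorname{var}(X-Y)}{\operatorname{var}X},
$$

where $X\ne0$ ranges over combinations of the samples $0,\dots,d-1$, and $Y$ over finite combinations of past samples. By (2), replacing $F_a$ with $F_aG$ multiplies each such ratio by at least $e^{-2g}$. Hence

$$
\iota(\rho_1(F_aG))\le\iota(a)+g\le\tfrac12\ln\kappa_a+g.
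$$

Now (6) gives $\mathcal I(F_aG)\le\frac p2\ln\kappa_a+(p+\nu)g$, and (8) completes the proof. ∎

## IV. OPTIMAL DESIGN FOR OUTPUT FILTER BASED REPLAY ATTACK DETECTION

The designs below create many independent correlated pairs that straddle the attack onset. A parity matrix removes the influence of the plant at the price of $2\nu$ pairs.

### A. Residual Generation

**Proposition 4.** *Let Assumptions 1 and 2 hold, let $F\in\mathcal G$, and put $\eta=G^{-1}\zeta$. Let $\eta^-,\eta^+\in\mathbb R^N$ be linear functions of $\eta$ on the windows $[-s,-1]$ and $[0,d-1]$, respectively. Suppose that, without attack,*

$$
\operatorname{cov}\eta^-=\operatorname{cov}\eta^+=I,\qquad \operatorname{cov}\{\eta^-,\eta^+\}=\varrho I,\quad 0<\varrho<1.
$$

*If $l=N-2\nu>0$, then a quadratic test of $\zeta_r(-s),\dots,\zeta_r(d-1)$ achieves*

$$
\ln\frac1{\beta(F,d)}\ge l\,\iota(\varrho)-\varrho\sqrt{2lt}-t.\tag{12}
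$$

*Proof.* Let $\chi\in\mathbb R^\nu$ be the state of $G^{-1}$, and let $\zeta^-,\zeta^+$ stack $\zeta$ over the two windows. The parity relations of $G^{-1}$ give

$$
\eta^-=M_-\zeta^-+O_-\chi(-s),\qquad \eta^+=M_+\zeta^++O_+\chi(0)
$$

for suitable matrices $M_\pm$ and $O_\pm$. Choose $Z\in\mathbb R^{l\times N}$ with $ZZ^T=I$ and $Z[O_-\ \ O_+]=0$. Form the residuals $r^\pm=ZM_\pm\zeta_r^\pm$.

Without attack, $r^\pm=Z\eta^\pm$. These are standard Gaussian vectors with cross-covariance $\varrho I$. Under attack they have the same marginal laws and are independent, because each uses data from only one side of the onset. Proposition 1 with $V=l\varrho^2$ gives (12). Explicitly, the test in the Appendix raises an alarm when

$$
\frac{\|r^+-\varrho r^-\|^2}{1-\varrho^2}-\|r^+\|^2>2\varrho\sqrt{2lt}+2t.\tag{13}
$$

∎

### B. Design Under an Order Constraint

For $p=1$, define the echo filter

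$$
E_m(z)=\frac{\sqrt{1-\varrho^2}}{1-\varrho z^m},\qquad \varrho=\tanh\frac L2.
$$

For $p\ge2$, send the echo of the first output through the second channel:

$$
E_m(z)=\operatorname{diag}\left\{\begin{bmatrix}1&0\\ \varrho z^m&\sqrt{1-\varrho^2}\end{bmatrix},\,I_{p-2}\right\},\qquad \varrho=\tanh L.
$$

In the second case, the extreme eigenvalues of $E_mE_m^*$ on $\mathbb T$ are $1\pm\varrho$. In both cases, $E_m\in\mathcal G$ has order $m$, $\operatorname{cond}E_m=\kappa$, and $\iota(\varrho)=c_p(\kappa)$.

Put $i=\min\{p,2\}$ and $\eta=E_me$. The $m$ pairs

$$
(\eta_1(k-m),\eta_i(k)),\qquad 0\le k<m,\tag{14}
$$

depend on different residue classes of time modulo $m$. They are therefore independent. Each has unit variances and correlation $\varrho$.

**Theorem 3.** *Under Assumptions 1 and 2, there is a constant $C_1$, depending only on $\nu,g,\gamma$, such that for all $n\ge1$ and $\kappa>1$,*

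$$
\left|\ln\frac1{\beta_{\rm ord}(n,\kappa)}-n\,c_p(\kappa)\right|\le C_1\left(\sqrt n+\min\{n,\ln\kappa\}\right).\tag{15}
$$

*In particular:*

1. *For fixed $\kappa$, $n^{-1}\ln(1/\beta_{\rm ord})\to c_p(\kappa)$ as $n\to\infty$.*
2. *For fixed $n$ and $\kappa\to\infty$, $\beta_{\rm ord}=\Theta(\kappa^{-n/2})$ if $p=1$, and $\beta_{\rm ord}=\Theta(\kappa^{-n})$ if $p\ge2$.*

*This performance is attained by quadratic tests with delay at most $n$ and window length at most $2n$.*

*Proof.* The upper bound on $\ln(1/\beta_{\rm ord})$ follows from (8), with Theorem 1 for $p\ge2$ and Corollary 1 for $p=1$. For the lower bound we use two designs.

*Design for large $n$.* Let $n>4\nu$, $m=n-2\nu$, and $F=GE_mG^{-1}$. This filter has order at most $n$, and $\kappa(F)=\kappa$. Moreover, $G^{-1}\zeta=E_me$. Apply Proposition 4 to the pairs (14). Since $c_p\le L$,

$$
\ln\frac1{\beta_{\rm ord}}\ge nc_p-4\nu L-\sqrt{2nt}-t.\tag{16}
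$$

If $n\le4\nu$, the right side is negative, so (16) holds as well.

*Design for large $\kappa$.* Take $F=E_n$, with $\varrho$ to be specified. Let $r\in\mathbb R^n$ have the entries

$$
\zeta_{r,i}(k)-\varrho\,\zeta_{r,1}(k-n),\qquad 0\le k<n.
$$

Without attack, these entries equal $\sqrt{1-\varrho^2}\,y_i(k)$. Raise an alarm when

$$
\|r\|^2>R^2:=n(1-\varrho^2)\sigma^2/\gamma.
$$

By Markov's inequality, the false alarm probability is at most $\gamma$.

Under attack, condition on the past. Then $r$ is Gaussian with the covariance of $\zeta_i'(0),\dots,\zeta_i'(n-1)$. By (2) and (14), this covariance is at least $\sigma^2e^{-2g}I$. The density of $r$ is thus at most $(2\pi\sigma^2e^{-2g})^{-n/2}$. A ball of radius $R$ has volume at most $(2\pi eR^2/n)^{n/2}$. Hence

$$
\ln\frac1{\beta(E_n,n)}\ge n\left(\iota(\varrho)-g-\frac{1+t}2\right).\tag{17}
$$

For $p=1$, take $\varrho=\tanh(L/2)$. For $p\ge2$ and $L>2g$, take $\varrho=\tanh(L-2g)$, so that $\kappa(F)\le\kappa$ by (3). In both cases $\iota(\varrho)\ge c_p-2g$, and therefore

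$$
\ln\frac1{\beta_{\rm ord}}\ge nc_p-n\left(3g+\frac{1+t}2\right).\tag{18}
$$

If $L\le2g$, the right side is negative, so (18) always holds. The better of (16) and (18) proves (15). ∎

**Remark 2.** *For $p=1$, the filter $E_1$ is a multiple of the contracted filter of [1]. That filter is therefore optimal among first-order filters, up to a constant factor in the miss probability. For $p\ge2$, choose $E_p$ with $\operatorname{cond}E_p=\kappa_a$. It has the same order as $F_a$, and (17) gives a miss probability $O(\kappa_a^{-p})$. By Proposition 3, no detector can improve on the order $\kappa_a^{-p/2}$ with $F_a$.*

**Remark 3.** *The onset need not be known, since test (13) can be run on a sliding window. To keep the total false alarm probability of $T$ decisions at most $\gamma$, replace $t$ by $t+\ln T$. The exponent $c_p(\kappa)$ is unchanged when $\ln T=o(n)$.*

### C. Design Under a Delay Constraint

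With unrestricted order, the limit is set by the logarithm of Specht's ratio [16]:

$$
S(K)=\max_{0\le\theta\le1}\{\ln(1+\theta(K-1))-\theta\ln K\}
=\ln\frac{K-1}{\ln K}+\frac{\ln K}{K-1}-1.
$$

**Theorem 4.** *Under Assumptions 1 and 2, for every $p\ge1$ and fixed $\kappa>1$,*

$$
\lim_{d\to\infty}\frac1d\ln\frac1{\beta_{\rm del}(d,\kappa)}=\frac p2\,S(\kappa^2).
$$

*Proof.* Put $K=\kappa^2$.

*Upper bound.* Scale $\tilde F=G^{-1}FG$ so that the eigenvalues of $\tilde F\tilde F^*$ lie in $[1,K]$. Write their average over channels and frequencies as $1+\theta(K-1)$. By the arithmetic–geometric mean inequality, the first term of (4) is at most $pd\ln(1+\theta(K-1))$. On $[1,K]$ we have $\ln\lambda\ge(\lambda-1)\ln K/(K-1)$, so the term subtracted in (4) is at least $pd\,\theta\ln K$. Thus $\mathcal I_d(\tilde F)\le pd\,S(K)/2$.

Inequalities (9) do not involve the order of $F$. They give

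$$
\mathcal I_d(FG)\le pd\,S(K)/2+\nu(L+g).
$$

Now apply (5) with $V\le pd$.

*Lower bound.* Fix $\varepsilon\in(0,S(K)/2)$, and let $\theta$ attain the maximum in $S(K)$. Take an even function on $\mathbb T$ that equals $K$ on a fraction $\theta$ of the circle and $1$ elsewhere. Its Fejér means take values in $[1,K]$ and converge to it in $L^1$. By the Fejér–Riesz theorem, each mean equals $|f|^2$ for a real polynomial $f\in\mathcal G$.

By (4), some such $f$ satisfies $\mathcal I_1(f)>S(K)/2-\varepsilon$. Consider scalar white noise filtered by $f$. For a sufficiently large finite $\ell$, the correlation $\varrho$ between a sample and its best predictor from the preceding $\ell$ samples satisfies

$$
\iota(\varrho)>S(K)/2-\varepsilon.
$$

Take $F=f(z^d)I_p$. This filter commutes with $G$, so $\kappa(F)\le\kappa$ and $G^{-1}\zeta=f(z^d)e$. The latter process consists of $pd$ independent copies of the scalar process above, one for each channel and each residue class modulo $d$. Each copy supplies a sample in $[0,d-1]$ and a predictor based on $[-\ell d,-1]$. After normalization, Proposition 4 applies with $N=pd$. Let $d\to\infty$ and then $\varepsilon\to0$. ∎

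## V. EXAMPLE STUDY

Consider the second example of [1], in which $A=B_u=B_w=C=1$ and the process and measurement noise variances are $1$ and $0.1$. Take an LQG controller with unit weights, and let $\gamma=0.01$. All numbers below come from the formulas above.

The Kalman and feedback gains are approximately $0.9161$ and $0.6180$. The controller is stable, and

$$
G(z)\propto\frac{1-bz}{1-az},\qquad a\approx0.3820,\quad b\approx0.0321.
$$

Thus $\nu=1$ and $g<0.741$. By (10),

$$
\mathcal I(G)=\frac12\ln\frac{(1-ab)^2}{(1-a^2)(1-b^2)}<0.068.
$$

**Passive detection.** By Pinsker's inequality, every detector without a filter detects output replay with probability at most $\gamma+\sqrt{\mathcal I(G)/2}<0.2$. No parity matrix or window length can overcome this limit.

**Echo filter.** Take $F=E_{102}$ with $\kappa=9$, so that $\varrho=0.8$. This scalar filter commutes with $G$, and Proposition 4 applies with $l=100$. After $102$ samples, test (13) achieves

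$$
\ln(1/\beta)\ge51.08-24.28-4.61>22.1.
$$

The miss probability is below $3\times10^{-10}$ under both attacks.

**First-order filters.** By (8) and Corollary 1, every first-order filter satisfies $\ln(1/\beta)\le\frac12\ln\kappa+5.1$, whatever the detector and delay. To match the echo filter, it would need $\kappa>10^{14}$.

## VI. CONCLUSIONS

Under Assumptions 1 and 2, we determined the optimal miss exponents of replay detection with square, stable, stably invertible linear time-invariant filters. The exponent per filter state is $\ln\cosh(\frac12\ln\kappa)$ for one output and $\ln\cosh(\ln\kappa)$ for several. The exponent per sample of delay is $\frac p2S(\kappa^2)$. Approaching marginal stability at fixed order reduces the miss probability only polynomially in the condition number. Adding states at fixed condition number reduces it exponentially, at the cost of a proportional delay. The exact exponent when the order and delay constraints are both binding is not determined here.

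## APPENDIX

*Proof of Proposition 1.* Let $P_0$ be the joint law, $P_1$ the product law, and $\Lambda=\ln(dP_0/dP_1)$. The conditional law of the finite family depends only on its projection onto the other family. So $\Lambda$ is a function of finitely many canonical pairs. By Pinsker's representation [10, §9.6], [11, Eq. (1)], under $P_0$,

$$
\Lambda\overset{\rm law}=\mathcal I+\frac12\sum_j\rho_j(X_j^2-Y_j^2),
$$

where all $X_j,Y_j$ are independent standard Gaussian variables. Hence $\Lambda$ has mean $\mathcal I$ and variance $V$. If $V=0$, then $\beta=1-\gamma$ and (5) holds. Assume $V>0$.

Let $\phi\in[0,1]$ be the conditional probability that a detector raises no alarm, so that $\mathbb E_0\phi\ge\frac12$. Chebyshev's inequality gives $P_0(\Lambda>\mathcal I+2\sqrt V)\le\frac14$. Therefore

$$
\mathbb E_1\phi=\mathbb E_0[\phi e^{-\Lambda}]\ge\tfrac14e^{-\mathcal I-2\sqrt V},
$$

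which is the right inequality of (5).

For $0<\lambda<1$,

$$
\ln\mathbb E_0e^{-\lambda(\Lambda-\mathcal I)}=-\frac12\sum_j\ln(1-\lambda^2\rho_j^2)\le\frac{\lambda^2V}{2(1-\lambda)}.
$$

Put $\Lambda_0=\mathcal I-\sqrt{2Vt}-t$. Chernoff's bound with $\lambda/(1-\lambda)=\sqrt{2t/V}$ gives $P_0(\Lambda<\Lambda_0)\le e^{-t}=\gamma$. The test that raises an alarm when $\Lambda<\Lambda_0$ is thus admissible. Its miss probability is $\mathbb E_0[e^{-\Lambda};\Lambda\ge\Lambda_0]\le e^{-\Lambda_0}$. ∎

## REFERENCES

[1] D. Zhao, Y. Shi, S. X. Ding, Y. Li, and F. Fu, "Replay attack detection based on parity space method for cyber-physical systems," arXiv:2306.02020, 2023.

[2] Y. Mo and B. Sinopoli, "Secure control against replay attacks," in *Proc. 47th Allerton Conf.*, 2009, pp. 911–918.

[3] A. Naha, A. Teixeira, A. Ahlén, and S. Dey, "Sequential detection of replay attacks," arXiv:2012.10748, 2020.

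[4] C. Somarakis, R. Goyal, E. Noorani, and S. Rane, "Delay-induced watermarking for detection of replay attacks in linear systems," arXiv:2404.00850, 2024.

[5] T. Chen, A. Cecilia, L. Wang, D. Astolfi, and Z. Liu, "A nonlinear incremental approach for replay attack detection," arXiv:2603.27708, 2026.

[6] R. M. G. Ferrari and A. M. H. Teixeira, "A switching multiplicative watermarking scheme for detection of stealthy cyber-attacks," *IEEE Trans. Autom. Control*, vol. 66, 2021.

[7] A. J. Gallo, S. C. Anand, A. M. H. Teixeira, and R. M. G. Ferrari, "Design of multiplicative watermarking against covert attacks," in *Proc. IEEE Conf. Decision and Control*, 2021.

[8] L. Li, S. X. Ding, M. Zhong, D. Zhao, and Y. Shi, "Analysis, detection and control of secure and safe cyber-physical control systems in a unified framework," arXiv:2601.07150, 2026.

[9] N. P. Jewell and P. Bloomfield, "Canonical correlations of past and future for time series: Definitions and theory," *Ann. Statist.*, vol. 11, 1983.

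[10] M. S. Pinsker, *Information and Information Stability of Random Variables and Processes*. Holden-Day, 1964.

[11] J. Huffmann and M. Mittelbach, "On the distribution of the information density of Gaussian random vectors: Explicit formulas and tight approximations," arXiv:2105.03925, 2021.

[12] K. De Cock, B. Hanzon, and B. De Moor, "On a cepstral norm for an ARMA model and the polar plot of the logarithm of its transfer function," *Signal Processing*, vol. 83, pp. 439–443, 2003.

[13] A. A. Gonchar, "Zolotarev problems connected with rational functions," *Math. USSR-Sbornik*, vol. 7, 1969.

[14] D. Gruhl, A. Lu, and W. Bender, "Echo hiding," in *Information Hiding*, LNCS 1174. Springer, 1996.

[15] B. Simon, *Orthogonal Polynomials on the Unit Circle, Part 1*. American Mathematical Society, 2005.

[16] W. Specht, "Zur Theorie der elementaren Mittel," *Math. Z.*, vol. 74, 1960.
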